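# A Short Proof of the Linear Programming Formulation for Multinomial Logit Assortment Problems with Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis, Gallego and Topaloglu (2013) showed that assortment optimization under the multinomial logit model (MNL) with totally unimodular constraints is equivalent to a linear program. We give a short proof under the assumptions implicit in their theorem: positive preference weights, an integer right side and at least one feasible assortment. Given any optimal solution to the linear program, we pick one feasible assortment that keeps its tight constraints tight. A small step away from the purchase probabilities of this assortment remains feasible, so the assortment earns at least the optimal value of the linear program. The proof uses no auxiliary program, duality, quasi-convexity or convex decomposition, and it does not examine the extreme points of the linear program. It needs only elementary linear algebra and compactness, and it recovers an optimal assortment from every optimal solution, basic or not.

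---

A firm whose customers choose according to MNL earns an expected revenue that is a ratio of two affine functions of its binary offer decisions. Davis et al. (2013) proved that if the constraints on these decisions are totally unimodular, then the ratio can be maximized by solving one linear program in the purchase probabilities. Their theorem covers cardinality limits, display locations, price menus, price ladders and precedence requirements.

One half of the theorem is immediate, since the purchase probabilities of a feasible assortment satisfy the constraints of the linear program. The work lies in returning from the linear program to an assortment. The map between offer decisions and purchase probabilities is nonlinear, and the proofs that we know establish some property of this map or of the ratio, so that optima, extreme points or convex combinations can be carried across. We show that it is enough to carry across the list of tight constraints.

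**Main Contributions.** We prove the full theorem of Davis et al. (2013), including both constructions of optimal solutions, for positive preference weights, an integer right side and a nonempty feasible set. The proof has two short paragraphs. The first is the textbook argument that a point satisfying totally unimodular constraints can be rounded without loosening a tight constraint. It involves neither revenues nor preference weights, and earlier proofs rely on the same integrality property. The second is a single perturbation, which replaces the remainder of those proofs and yields the equality of the optimal values and both constructions at once.

The argument shows that *every* rounding of an optimal solution that preserves its tight constraints is an optimal assortment. For cardinality limits, price menus and precedence requirements, such a rounding can be read directly from the solution.

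**Related Literature.** We know of four routes to the theorem.

The first is parametric. Davis et al. (2013) introduce an auxiliary linear program whose objective contains the unknown optimal revenue, in the spirit of Dinkelbach (1967) and Megiddo (1979). They compare it in both directions with each of the two problems. They also give a variant based on duality. Sumida et al. (2021) extend this work to a tradeoff between revenue and customer utility.

The second identifies the linear program with the continuous relaxation of the assortment problem through the transformation of Charnes and Cooper (1962). It then uses quasi-convexity of the ratio to place an optimum of the relaxation at a vertex. Chen and Hausman (2000) combine such convexity properties with total unimodularity in a product line problem.

The third is due to Avadhanula et al. (2016), who show that every extreme point of the linear program corresponds to an integer solution. Their result is the closest to ours in spirit. It applies to basic solutions, so a nonbasic optimal solution must first be converted into a basic one.

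The fourth describes a convex hull. Theorems 1 and 2 of He et al. (2023) carry convex hulls through a projective transformation, which implies that every feasible solution to the linear program is a mixture of purchase probability vectors of feasible assortments. El Housni and Hennebelle (2026, Lemma 3) compute such a mixture under a cardinality limit.

Our ingredients are classical. The substitution is that of Charnes and Cooper (1962). The rounding is the usual proof of the integrality theorem of Hoffman and Kruskal (1956); see Schrijver (1986, Chapter 19). The perturbation is the usual proof that a linear function maximized in the relative interior of a convex set is constant on that set; see Rockafellar (1970, Theorem 32.1). Our contribution is the observation that one rounding and one perturbation prove the whole theorem. We have not seen the proof given in this way.

**Organization.** Section 1 states and proves the theorem and compares the proof with the earlier ones. Section 2 gives explicit roundings. Section 3 discusses the assumptions and other ratios. Section 4 concludes.

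## 1 Problem Formulation and Main Result

Let $N$ be a finite nonempty set of products, where product $j$ has revenue $r_j\in\mathbb R$ and preference weight $v_j>0$. An assortment is a vector $x\in\{0,1\}^N$. Its no purchase probability, purchase probabilities and expected revenue are

$$
P_0(x)=\frac{1}{1+\sum_{k\in N}v_k\,x_k},\qquad P_j(x)=v_j\,x_j\,P_0(x),\qquad R(x)=\sum_{j\in N}r_j\,P_j(x). \tag{1}
$$

We write $P(x)$ for the vector $\{P_j(x):j\in N\cup\{0\}\}$, whose components sum to one. Let $A=[a_{ij}]_{i\in M,\,j\in N}$ be totally unimodular, meaning that each of its square submatrices has determinant $0$, $1$ or $-1$. Let $b$ be an integer vector for which $\mathcal F=\{x\in\{0,1\}^N:Ax\le b\}$ is nonempty. The assortment problem is

$$
z^*=\max_{x\in\mathcal F}R(x), \tag{2}
$$

and the linear program of Davis et al. (2013) is

$$
\begin{aligned}
\zeta^*=\max\quad&\sum_{j\in N}r_j\,w_j\\
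\text{st}\quad&w_0+\sum_{j\in N}w_j=1\\
&\sum_{j\in N}a_{ij}\,\frac{w_j}{v_j}\le b_i\,w_0&&\forall\,i\in M\\
&0\le\frac{w_j}{v_j}\le w_0&&\forall\,j\in N.
\end{aligned}\tag{3}
$$

Write the inequalities $Ay\le b$ and $0\le y\le 1$ together as $By\le c$, and let $Q=\{y\in\mathbb R^N:By\le c\}$. The integer points of $Q$ form $\mathcal F$. The matrix $B$ is totally unimodular, as one sees by expanding a determinant along the rows that come from the bounds. A *tight rounding* of $y\in Q$ is an assortment $x\in\mathcal F$ such that every inequality of $Q$ that is tight at $y$ is also tight at $x$.

A feasible solution to problem (3) has $w_0>0$, since the last constraints give $w_0\ge0$ and would force $w=0$ if $w_0=0$. For any $w$ with $w_0>0$, put $y_j(w)=w_j/(v_j\,w_0)$. The slacks of the inequalities in problem (3) at $w$ are then the components of

$$
w_0\,\big(c-B\,y(w)\big). \tag{4}
$$

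So an inequality of problem (3) holds, or is tight, at $w$ exactly when the corresponding inequality of $Q$ holds, or is tight, at $y(w)$.

By (1), we have $y(P(x))=x$. Therefore, for each $x\in\mathcal F$, the vector $P(x)$ is feasible to problem (3) with objective value $R(x)$. The feasible region of problem (3) is thus a nonempty closed subset of the probability simplex, so the maximum is attained and $\zeta^*\ge z^*$.

**Theorem 1.** *Suppose that the preference weights are positive, $A$ is totally unimodular, $b$ is integer and $\mathcal F$ is nonempty. Then $z^*=\zeta^*$. If $x^*$ is optimal to problem (2), then $P(x^*)$ is optimal to problem (3). If $w^*$ is any optimal solution to problem (3), then a tight rounding of $y(w^*)$ can be constructed, and every such rounding is optimal to problem (2).*

*Proof.* We claim that every $y\in Q$ has a tight rounding. Start at $x=y$. While the rows of $B$ that are tight at $x$ have rank less than $|N|$, choose $d\ne0$ orthogonal to them and move $x$ along $d$ as far as the bounded set $Q$ allows. The tight rows stay tight, and a row that is not orthogonal to $d$ becomes tight, so the rank increases. After at most $|N|$ moves, $x$ satisfies $|N|$ linearly independent equations of $Bx=c$. Their matrix has determinant $\pm1$ and their right side is integer, so $x$ is integer by Cramer's rule. This proves the claim.

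Now let $w^*$ be optimal to problem (3) and let $x$ be any tight rounding of $y(w^*)$. By (4), every inequality of problem (3) that is tight at $w^*$ is tight at $P(x)$. Hence

$$
w^*+\epsilon\,\big(w^*-P(x)\big)
$$

is feasible for small $\epsilon>0$: its components sum to one, the inequalities that are tight at $w^*$ stay tight, and the finitely many others stay slack. Its objective value $\zeta^*+\epsilon\,(\zeta^*-R(x))$ cannot exceed $\zeta^*$, so $R(x)\ge\zeta^*$. Since $\zeta^*\ge z^*\ge R(x)$, all three are equal. Thus $x$ is optimal to problem (2), and $P(x^*)$, whose objective value is $z^*$, is optimal to problem (3). $\square$

Some rounding is necessary. Take two products with $r_j=v_j=1$ and the constraint $x_1+x_2\le1$. The solution $(w_0^*,w_1^*,w_2^*)=(1/2,1/4,1/4)$ is optimal to problem (3), but $y(w^*)=(1/2,1/2)$ is not an assortment. The construction in Davis et al. (2013) stops at this vector, which is optimal to their auxiliary program. Its tight roundings are $(1,0)$ and $(0,1)$, the two optimal assortments.

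The earlier proofs are not long, so we spell out what has been saved. All of them use the substitution $y(w)$, or its dual counterpart, and the integrality of $Q$. A reader who grants these, as those proofs do, needs only our second paragraph. The shortest competitor that also handles every optimal solution appears to be the convex hull route. It writes $y(w^*)=\sum_{x\in\mathcal F}\lambda_x\,x$ as a convex combination, derives

$$
w^*=\sum_{x\in\mathcal F}\lambda_x\,\frac{w_0^*}{P_0(x)}\,P(x),
$$

checks that the new weights sum to one, and concludes by averaging. Beyond integrality of the vertices, it needs the theorem that a polytope is the convex hull of its vertices, and it obtains an assortment from a decomposition. The usual way to build that decomposition repeats our first paragraph up to $|N|+1$ times. We use that paragraph once and need no representation theorem or reweighting.

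The other routes need, respectively, an auxiliary program, quasi-convexity of $R$, or a correspondence between extreme points. Each also needs a further step when $y(w^*)$ is fractional. In our proof, the nonlinearity is handled entirely by the fact that the positive factor $w_0$ in (4) does not change signs.

## 2 Applications

Since every tight rounding is optimal, we may bypass the moves in the proof whenever one is evident. In this section, the assumptions of Theorem 1 are in force, $w^*$ is any optimal solution to problem (3), and $y=y(w^*)$. The three constraint families below are shown to be totally unimodular in Davis et al. (2013).

### 2.1 Cardinality Constraints

Suppose that the constraint is $\sum_{j\in N}x_j\le b$. Let $U=\{j:y_j=1\}$ and $S=\{j:y_j>0\}$. If $\sum_{j\in N} y_j<b$, then offering $U$ is feasible and preserves the tight bounds, so it is optimal. Otherwise, we have $|U|\le b\le|S|$. Every set of $b$ products that contains $U$ and is contained in $S$ is then a tight rounding, and hence optimal.

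### 2.2 Pricing with a Finite Price Menu

Suppose that the products are pairs $(j,k)$ of an item and a price level, with the constraint $\sum_k x_{jk}=1$ for each item $j$. For each item, select any level $k$ with $w^*_{jk}>0$. The equalities hold, a level with $y_{jk}=0$ is never selected, and a level with $y_{jk}=1$ is the only candidate for its item. Every such selection is therefore optimal.

### 2.3 Product Precedence Constraints

Suppose that all constraints have the form $x_j\le x_i$. Offer exactly the products with $w_j^*>0$. This rounds each component of $y$ upward, which fixes the values zero and one and preserves both $y_j\le y_i$ and $y_j=y_i$. So the support of any optimal solution gives an optimal assortment.

## 3 Extensions of the Theory

### 3.1 The Assumptions

Davis et al. (2013) use the integrality of $b$ without stating it, and it cannot be dropped. With one product, $r_1=v_1=1$ and the constraint $x_1\le1/2$, we have $z^*=0$ and $\zeta^*=1/3$. The assumption costs no generality: since $A$ is an integer matrix, rounding $b$ down leaves $\mathcal F$ unchanged.

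If $b$ is integer and $\mathcal F$ is empty, then problem (3) is infeasible as well, because a feasible $w$ would give a point $y(w)\in Q$ and hence a tight rounding. Total unimodularity enters only in showing that the vertex reached by the moves is integer, so the proof also applies whenever all vertices of $Q$ are integer. Positive weights are needed only because problem (3) divides by them, and we remove this restriction next.

### 3.2 Other Ratios of Affine Functions

Keep the assumptions on $A$, $b$ and $\mathcal F$. Let $f(x)=f_0+\sum_{j\in N}f_j\,x_j$ and $g(x)=g_0+\sum_{j\in N}g_j\,x_j$, with $g$ positive on $Q$. To maximize $f(x)/g(x)$ over $\mathcal F$, consider

$$
\max\Big\{f_0\,u_0+\sum_{j\in N}f_j\,u_j\;:\;g_0\,u_0+\sum_{j\in N}g_j\,u_j=1,\quad Bu\le c\,u_0\Big\}. \tag{5}
$$

Feasibility again forces $u_0>0$, and the slacks are $u_0\,(c-B(u/u_0))$. The feasible region is the image of $Q$ under the continuous map $y\mapsto(1,y)/g(y)$, so it is compact. For $x\in\mathcal F$, the point $(1,x)/g(x)$ is feasible with objective value $f(x)/g(x)$.

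The proof of Theorem 1 now applies with this point in place of $P(x)$ and $u/u_0$ in place of $y(w)$. The two optimal values agree, and every tight rounding of $u^*/u_0^*$, for any optimal solution $(u_0^*,u^*)$ to problem (5), is an optimal assortment.

Problem (5) covers zero preference weights, such as those of the auxiliary variables in the price ladder formulation of Davis et al. (2013). It also covers the general attraction model of Gallego et al. (2011) with nonnegative weights, whose denominator is affine and at least one on $Q$. The equality of optimal values for general affine ratios is known; see Section 3.2 of Davis et al. (2013) and Avadhanula et al. (2016).

## 4 Conclusions

We proved the linear programming formulation for MNL assortment problems with totally unimodular constraints and an integer right side by one rounding and one perturbation. The rounding uses only the constraints, and the perturbation uses only the optimality of the given solution. It would be interesting to find other choice models whose linear programs allow tight constraints to be matched with those of an assortment, since the same perturbation would then apply.

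## References

Avadhanula, V., Bhandari, J., Goyal, V. and Zeevi, A. (2016), 'On the tightness of an LP relaxation for rational optimization and its applications', *Operations Research Letters* **44**(5), 612–617.

Charnes, A. and Cooper, W. W. (1962), 'Programming with linear fractional functionals', *Naval Research Logistics Quarterly* **9**(3–4), 181–186.

Chen, K. D. and Hausman, W. H. (2000), 'Technical note: Mathematical properties of the optimal product line selection problem using choice-based conjoint analysis', *Management Science* **46**(2), 327–332.

Davis, J., Gallego, G. and Topaloglu, H. (2013), Assortment planning under the multinomial logit model with totally unimodular constraint structures, Working paper, Cornell University.

Dinkelbach, W. (1967), 'On nonlinear fractional programming', *Management Science* **13**(7), 492–498.

El Housni, O. and Hennebelle, U. (2026), A unified framework for assortment optimization and matching under MNL choice, arXiv:2610.35389.

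Gallego, G., Ratliff, R. and Shebalov, S. (2011), A general attraction model and an efficient formulation for the network revenue management problem, Technical report, Columbia University.

He, T., Liu, S. and Tawarmalani, M. (2023), Convexification techniques for fractional programs, arXiv:2310.08424.

Hoffman, A. J. and Kruskal, J. B. (1956), Integral boundary points of convex polyhedra, *in* H. W. Kuhn and A. W. Tucker, eds, *Linear Inequalities and Related Systems*, Princeton University Press, pp. 223–246.

Megiddo, N. (1979), 'Combinatorial optimization with rational objective functions', *Mathematics of Operations Research* **4**(4), 414–424.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton, NJ.

Schrijver, A. (1986), *Theory of Linear and Integer Programming*, John Wiley & Sons, Chichester.

Sumida, M., Gallego, G., Rusmevichientong, P., Topaloglu, H. and Davis, J. (2021), 'Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints', *Management Science* **67**(5), 2845–2869.
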